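# Duality and exact threshold laws at the nonanalytic critical point of linear in-context learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Landau theory of linear in-context learning has one exceptional point, where the context is infinite and both task diversity and sample complexity are critical. We solve the ridgeless learning problem at this point for $k=d+1+r$ Gaussian tasks, with $r$ fixed and token dimension $d\to\infty$. An exact duality maps it to a problem of the same type with $r$-dimensional tasks. The outcome depends on the integer $r$, which Landau theory cannot resolve. When all tasks are used equally often, the in-distribution error at threshold is of order $d^2$, $d^3\log d$, $d^2\log d$ and $d^2$ for $r=0,1,2$ and $r\ge3$. We find all amplitudes and limit laws. The error condenses on a few tasks for $r\le1$ and is multifractal for $r\ge3$. Up to a random scale, the slowest relaxation rates have Poisson statistics for $r=0$ and Bessel statistics for $r\ge2$. At $r=1$ they follow a third, explicit law, and only there does the nonanalytic Landau exponent appear on the scale of individual eigenvalues. Random sampling of tasks shifts the threshold and changes the size of the error, but condensation still ends between $r=1$ and $r=2$.

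## I. Introduction

In in-context regression, a pretrained network reads examples $y=\mathbf w\cdot\mathbf x+\sigma\epsilon$ of an unknown task $\mathbf w$ and predicts the label of a query [3,4]. For one layer of linear attention, pretraining is a least-squares problem with $D=d(d+1)$ parameters. Lu *et al.* [2] computed its learning curves for $n=\tau d^2$ contexts drawn from $k=\kappa d$ tasks, and found a double-descent divergence at $\tau=1$.

Kim, Choi, Jeon and Han [1] organized this solution into a Landau theory. Its generic exponents are $(\beta_{\rm cr},\delta_{\rm cr},\gamma_{\rm cr})=(1,2,1)$. At infinite context and $(\kappa,\tau)=(1,1)$ they found a *nonanalytic critical point* (NCP) with exponents $(2,3/2,1)$. There the density of flat directions grows with the ridge parameter as $\lambda^{1/3}$ instead of $\lambda^{1/2}$.

These are mean-field statements, in which $d\to\infty$ is taken first. This paper asks what the model does at the NCP itself, with all fluctuations retained.

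Earlier work suggests a simple answer. For Gaussian features the mean-field exponents are known [5], and the threshold error is asymptotically $\sigma^2D/g^2$ with $g$ standard normal (see [6] for the tails of the error). The Gaussian statistics of the smallest singular values [7] extend to matrices with independent entries [8], and the complex Gaussian statistics extend to correlated data [9]. One might therefore expect the same laws for every $k\ge d+1$. The recent local laws for dependent coordinates [10,11] do not decide the matter, because they require a concentration of quadratic forms that tensor-product features lack. Heterogeneous designs are also known to produce additional peaks [12].

We show that the expectation fails. With equally used tasks, passing from $d+1$ to $d+2$ tasks multiplies the threshold error by a factor of order $d\log d$, and two further tasks remove that factor. Along the way the error undergoes a localization transition in the space of tasks, and the spectrum passes through three different limit laws.

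The main tool is a duality built on the Gale transform [13], whose linear algebra is that of the reflection functors of [14]. Two devices are adapted from Tao and Vu [8]: projecting a few columns onto the complement of the others, and recovering a spectrum from a small random sample of an inverse matrix.

Section II defines the model and Sec. III constructs the duality. Section IV derives the results, and Sec. V discusses their scope. Three estimates are proved in the appendices.

## II. Formulation of the infinite-context problem

### A. Model and observables

The tasks $\mathbf w_1,\dots,\mathbf w_k$ are independent $\mathcal N(0,I_d)$ vectors. A context with task $p$ has a query $\mathbf x\sim\mathcal N(0,I_d/d)$ and a label $y=\mathbf w_p\cdot\mathbf x+\sigma\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ and $\sigma>0$. Its context vector is

$$\mathbf H=\mathbf x\otimes v_p,\qquad v_p=(\mathbf w_p,\;1+\sigma^2).\tag{2.1}$$

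This is the infinite-context vector of [1], with $|\mathbf w_p|^2/d$ replaced by $1$ in the last entry, as in the calculations of that paper. We take (2.1) as the definition of the model. Throughout,

$$k=d+1+r,\qquad r\ge0\ \text{fixed}.\tag{2.2}$$

A $d\times(d+1)$ matrix $P$ predicts $\mathbf x^\top Pv_p$, and is trained by minimizing the squared loss on $n$ contexts with no ridge. Write $P=(I_d,0)+\sigma\widetilde P$, split off the last column as $\widetilde P=(P_x,P_y)$, and set $\theta_p=\widetilde Pv_p$. The test errors on the training tasks (IDG) and on fresh tasks (ICL) are

$$\frac{\mathcal E_{\rm IDG}}{\sigma^2}=1+\frac1{kd}\sum_p|\theta_p|^2,\qquad \frac{\mathcal E_{\rm ICL}}{\sigma^2}=1+\frac{\|P_x\|_F^2+(1+\sigma^2)^2|P_y|^2}{d}.\tag{2.3}$$

We do not average these over the training data. Task $p$ carries the share $\pi_p=|\theta_p|^2/\sum_{p'}|\theta_{p'}|^2$ of the excess error. The relaxation matrix and the density of directions that are flat at resolution $\lambda$ are

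$$R_0=\frac dn\sum_\mu\mathbf H^\mu(\mathbf H^\mu)^\top,\qquad \rho(\lambda)=\frac1D{\rm Tr}\,\frac{\lambda}{R_0+\lambda}.\tag{2.4}$$

Let $n_p$ be the number of contexts with task $p$. We consider two protocols.

- **Balanced sampling.** The $n_p$ differ by at most one, as in the simulations of [1]. The threshold is $n=D$.
- **Random sampling.** Each context picks its task uniformly and independently, as in [2]. The threshold $n_*$ is the first $n$ at which $R_0$ is invertible.

### B. Standard facts

A "Gaussian matrix" has independent standard normal entries. The symbol $\Rightarrow$ denotes convergence in law. Other limits of random quantities are in probability.

**(F1)** Let $S\sim{\rm Wishart}_a(\nu)$ and let $E$ be an independent $a\times J$ Gaussian matrix. Then $S^{-1/2}E$ has the law of $EW^{-1/2}$, with $W\sim{\rm Wishart}_J(\nu-a+J)$ independent of $E$ [15]. Both have density proportional to $\det(I+Y^\top Y)^{-(\nu+J)/2}$. For a unit vector $e$, $e^\top W^{-1}e$ has the law of $1/\chi^2_{\nu-a+1}$.

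**(F2)** Let $G$, $E$, $\Xi$, $\Gamma$ be independent Gaussian matrices of sizes $N\times N$, $N\times J$, $N\times J$ and $J\times J$. Then $G^{-1}E$ has the law of $\Xi\Gamma^{-1}$. Indeed, the kernel of $(G,-E)$ is a uniformly random subspace, so it has a Gaussian basis.

**(F3)** Let $s_1\le s_2\le\cdots$ be the singular values of a $(d+r)\times d$ Gaussian matrix. The numbers $ds_j^2$ converge jointly in law to positive points $x_j^{(r)}$, the real Bessel process [16]. For $r=0$ and $j\le d/2$, the bounds $cj^2\le ds_j^2\le Cj^2$ hold with probability at least $1-Ce^{-cj^2}$ [17]. Adding rows increases singular values, so for every $r$ the tail $\sum_{j>L}1/(ds_j^2)$ is small in probability for large $L$, uniformly in $d$.

**(F4)** For independent standard normals and $\alpha_p\ge0$, the sum $\sum_p\alpha_p^2/g_p^2$ has the law of $(\sum_p\alpha_p)^2/g^2$. Let $t_1<t_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, let $\gamma_j\sim\mathcal N(0,I_J)$ be independent, and put

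$$\mathcal S=\sum_j\gamma_j\gamma_j^\top/t_j^2.\tag{2.5}$$

Then $\mathcal S_{11}$ has the law of $1/g^2$, since both have Laplace transform $e^{-\sqrt{2s}}$.

## III. Duality scheme

### A. The dual learning problem

The linear relations among $v_1,\dots,v_k$ form an $r$-dimensional space $\mathcal K\subset\mathbb R^k$. Arrange a basis of $\mathcal K$ as a $k\times r$ matrix. Its rows $c_p\in\mathbb R^r$ are the *dual tasks*. Any $d+1$ of the $v_p$ are almost surely independent, and hence so are any $r$ of the $c_p$.

The space $\mathcal K$ is uniformly distributed inside $(1,\dots,1)^\perp$ (compare [18]). We may therefore take the $c_p$ to be independent $\mathcal N(0,I_r)$ vectors minus their sample mean.

Define $e_p=c_p/|c_p|$, the deficits $\delta_p=(d-n_p)_+$, and $N=\sum_p\delta_p$. With independent $d\times\delta_p$ Gaussian matrices $Z_p$, set

$$A=(e_1\otimes Z_1,\dots,e_k\otimes Z_k)\in\mathbb R^{rd\times N}.\tag{3.1}$$

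The columns of $A$ are the context vectors of a dual problem with $rd$ parameters, in which task $e_p$ is seen $\delta_p$ times. If all $n_p\le d$, then $N-rd=D-n$, so the duality exchanges the two sides of the transition.

To reach the spectrum we train on the same queries with $J$ independent copies of the label noise, for fixed $J$. Let $\Theta_p$ be the $d\times J$ matrix whose columns are the resulting vectors $\theta_p$.

**Theorem 1.** *Condition on the tasks and on any allocation $(n_p)$.*

*(a) Almost surely $\dim\ker R_0=(N-rd)_+$.*

*(b) If $N\ge rd$ and $r\ge1$, the set of minimizers has the law of the set of all $(\Theta_p)$ given by*

$$\Theta_p=\sqrt d\,G_pW_p^{-1/2}+\frac{Z_pa_p}{|c_p|},\qquad Aa=-B,\qquad B=\sqrt d\sum_pc_p\otimes G_pW_p^{-1/2}.\tag{3.2}$$

*Here $a$ stacks the $\delta_p\times J$ blocks $a_p$. The $G_p$ are $d\times J$ Gaussian, $W_p\sim{\rm Wishart}_J(|n_p-d|+J)$, and all $G_p,W_p,Z_p$ are independent. If $r=N=0$, only the first term of $\Theta_p$ is present.*

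*Proof.* The map $\widetilde P\mapsto(\theta_p)$ is a bijection onto the solutions of

$$\sum_pc_p\otimes\theta_p=0.\tag{3.3}$$

The loss is $\sigma^2\sum_p|X_p\theta_p-\epsilon_p|^2$, where the rows of $X_p$ are the queries of task $p$. The kernel of $X_p$ is a uniformly random subspace of dimension $\delta_p$, which we realize as the span of $Z_p$. Thus $\ker R_0\cong\ker A$.

To find the rank of $A$, replace its $N$ Gaussian vectors by the standard basis vectors of $\mathbb R^d$ in cyclic order. Since $\delta_p\le d$, columns that share a basis vector belong to different tasks. Each such class has $\lfloor N/d\rfloor$ or $\lceil N/d\rceil$ members, so the rank is $\min(N,rd)$. A minor that is nonzero at one point is almost surely nonzero. This proves (a).

The $p$th term of the loss is minimized on $X_p^+\epsilon_p+\ker X_p$. If $N\ge rd$, then $A$ is onto, so all terms can be minimized at once subject to (3.3). By polar decomposition and (F1), given $\ker X_p$, the $J$ vectors $X_p^+\epsilon_p$ have the law of $\sqrt d\,G_pW_p^{-1/2}$ projected onto $(\ker X_p)^\perp$. Dropping the projection only shifts $a_p$. This proves (b). ∎

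### B. Factorization at threshold

At threshold $N=rd$ in both protocols, so $A$ is square and invertible. Under balanced sampling $\delta_p=r$, except for $r(r+1)$ tasks with $\delta_p=r-1$. Put $\Lambda=\sqrt{d/\log d}$ and define two scales.

| | $u_d$, $r=1$ | $u_d$, $r\ge2$ | $V_d$, $r=2$ | $V_d$, $r\ge3$ |
|---|---|---|---|---|
| balanced | $\frac12d\log d$ | $\frac{rd}{r-1}$ | $d\log d$ | $\frac{rd}{r-2}$ |
| random | $\Lambda$ | $r\Lambda$ | $\frac12d\log d$ | $\frac{rd}{r-2}$ |

**Lemma 1** (App. A). *At threshold, for $r\ge1$ and either protocol:*

*(a) $u_d^{-1}\sum_pc_pc_p^\top\otimes W_p^{-1}\to I/r$, and $\sum_p{\rm Tr}\,W_p^{-1}=O_P(u_d)$.*

*(b) $\max_p\delta_p\le d^{1/2+o(1)}$. The directions $e_p$, weighted by $\delta_p/N$, become uniformly distributed.*

*(c) For $r\ge2$, $\sum_p\delta_p/|c_p|^2\sim V_d$, and the largest term is $o(V_d)$.*

*(d) Under random sampling, $n_*-D\sim d^{3/2}\sqrt{\log d}$. Only $O(d/\Lambda)$ deficits are nonzero, and $\sum_p\sqrt{\delta_p}\sim\frac{\sqrt\pi}2rd/\sqrt\Lambda$.*

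Given the $c_p$ and $W_p$, the matrix $\widehat B=B/\sqrt{du_d/r}$ is centered, jointly normal and independent of $A$. By (a), its covariance is $I+o(1)$. Set $Y=(\sqrt rA)^{-1}\widehat B$, with task blocks $Y_p$ and rows $y_l^\top$. Then $a=-\sqrt{du_d}\,Y$.

By (b) and Gaussian concentration, the Gram matrix of $(G_p,Z_p)$ is $(1+o(1))dI$, uniformly in $p$. Hence, in the sense of quadratic forms,

$$\Theta_p^\top\Theta_p=(1+o(1))\,d^2\left[W_p^{-1}+u_d\,\frac{Y_p^\top Y_p}{|c_p|^2}\right].\tag{3.4}$$

Two heavy tails appear here. The factor $u_d$ is a sum of variables $|c_p|^2/\chi^2_{r+1}$ under balanced sampling, and their mean diverges at $r=1$. The factor $1/|c_p|^2$ has infinite mean for $r\le2$.

For $r=1$, $A$ is a square Gaussian matrix. By (F2),

$$Y=\Xi\Gamma^{-1}(I_J+o(1)),\tag{3.5}$$

with $\Xi,\Gamma$ independent of the tasks. For $r\ge2$ the following substitute suffices.

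**Lemma 2** (App. B). *Let $r\ge2$, and let $\omega_l\ge0$ be weights independent of all $Z_p,G_p$, with $\sum_l\omega_l=1$.*

*(a) If $\max_l\omega_l\to0$, then $\sum_l\omega_ly_ly_l^\top\Rightarrow\Gamma^{-\top}\Gamma^{-1}$.*

*(b) If the largest total weight of a task tends to zero, then so does $\max_p\sum_{l\in p}\omega_l|y_l|^2$.*

*(c) $\max_l|y_l|\le d^{o(1)}$, and the variables $1/|y_l|$ are tight uniformly in $l$.*

## IV. Exact theory of the nonanalytic critical point

### A. Size and distribution of the error

**Theorem 2.** *At threshold, $\mathcal E_{\rm IDG}/(\sigma^2K_d)$ converges in law as follows, where $g,g'$ are independent standard normals.*

| tasks | $K_d$, balanced | $K_d$, random | limit |
|---|---|---|---|
| $r=0$ | $d^2$ | not treated | $1/g^2$ |
| $r=1$ | $\frac1\pi d^3\log d$ | $\frac\pi4d^2$ | $1/(g^2g'^2)$ |
| $r=2$ | $2d^2\log d$ | $d^{3/2}\sqrt{\log d}$ | $1/g^2$ |
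| $r\ge3$ | $\frac{r^2}{(r-1)(r-2)}d^2$ | $\frac{r^2}{r-2}\frac{d^{3/2}}{\sqrt{\log d}}$ | $1/g^2$ |

For comparison, replace $\mathbf H$ by a Gaussian vector with the same covariance. Then (F1) gives $K_d=d^2$ and the limit $1/g^2$ for every $r$. This Gaussian equivalence fails for every $r\ge1$, although the balanced amplitude tends to its Gaussian value as $r\to\infty$. The case $r=0$ is elementary, because the tasks decouple, and serves as a baseline.

**Theorem 3.** *In the cases covered by Theorem 2:*

*(a) For $r\le1$, the ranked shares $(\pi_p)$ converge in law in $\ell^1$ to $(t_j^{-2}/\sum_it_i^{-2})_j$.*

*(b) For $r\ge2$, $\max_p\pi_p\to0$. Under balanced sampling, for every $b>0$,*

$$\sum_p\pi_p^{\,b}=d^{-\min\{b-1,\;b(1-2/r)\}+o(1)}.\tag{4.1}$$

The law in (a) is the Poisson–Dirichlet law of index $1/2$ [19]. It also describes the Gibbs weights of the random energy model at half its freezing temperature [20]. At $r=2$ no task keeps a finite share, but the exponent in (4.1) vanishes for all $b\ge1$.

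We prove both theorems together with a matrix statement that is needed below. Define

$$M_0=\mathcal S,\qquad M_1=\Gamma^{-\top}\mathcal S\,\Gamma^{-1},\qquad M_r=\Gamma^{-\top}\Gamma^{-1}\quad(r\ge2),\tag{4.2}$$

with $\Gamma$ and $\mathcal S$ independent. Let $\nu_p>0$ be i.i.d. with finite mean, independent of everything else. We claim that under balanced sampling

$$\frac1{d^2K_d}\sum_p\nu_p\Theta_p^\top\Theta_p\Rightarrow\vartheta M_r,\qquad\vartheta=\begin{cases}(\mathbb E\sqrt\nu)^2,&r\le1,\\ \mathbb E\nu,&r\ge2.\end{cases}\tag{4.3}$$

By (2.3) and (F4), the balanced column of Theorem 2 is the case $J=1$, $\nu=1$.

*Proof.* For $r\ge1$, the term $W_p^{-1}$ in (3.4) has a negligible sum by Lemma 1(a).

*Case $r\ge2$, either protocol.* By Lemma 1(c) and the weak law for weighted sums, $\sum_p\nu_p\delta_p/|c_p|^2\sim V_d\,\mathbb E\nu$, and the largest term is negligible. Apply Lemma 2 with $\omega_l\propto\nu_p/|c_p|^2$ for $l\in p$. Part (a) gives (4.3) with $K_d=u_dV_d$, as in the table. Part (b) gives $\max_p\pi_p\to0$.

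For (4.1), take $J=1$. Lemma 1(a) gives $|c_p|^2W_p^{-1}=O_P(u_d)$ uniformly in $p$. With (3.4) and Lemma 2(c), this yields the upper bound in

$$\sum_p|\theta_p|^{2b}=d^{o(1)}(d^2u_d)^b\sum_p|c_p|^{-2b}.$$

For the lower bound, Lemma 2(c) and Markov's inequality show that tasks with $|Y_p|\ge1/\log d$ carry at least half of the last sum. That sum is $d^{\max(1,2b/r)+o(1)}$, since $\mathbb P(|c_p|\le\varepsilon)\asymp\varepsilon^r$. (The transfer rule in App. A accounts for the centering.) Dividing by the $b$th power of the case $b=1$ gives (4.1).

*Case $r=1$, balanced.* Let $\xi_p^\top$ be the rows of $\Xi$, one for each task with $\delta_p=1$. By (3.5) we need the limit of $\sum_p\nu_p\xi_p\xi_p^\top/c_p^2$.

The joint density of any fixed number of the $c_p$ converges locally uniformly to the standard normal density. By factorial moments, the points $k|c_p|$ converge to a Poisson process of rate $\sqrt{2/\pi}$. Dividing the points by the independent marks $\sqrt{\nu_p}$ multiplies the rate by $\mathbb E\sqrt\nu$. Terms with $k|c_p|>L$ have expected total trace $O(k^2/L)$. Therefore

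$$k^{-2}\sum_p\nu_p\xi_p\xi_p^\top/c_p^2\Rightarrow\tfrac2\pi(\mathbb E\sqrt\nu)^2\,\mathcal S .$$

This gives (4.3) with $K_d=\frac2\pi d^2u_d$. For $J=1$ the same argument gives $\ell^1$ convergence of the ranked terms, which is Theorem 3(a).

*Case $r=1$, random.* Take $J=1$, and let $\Xi_p$ be the blocks of $\Xi$. Only $o(k)$ tasks have $\delta_p>0$, so their $c_p$ may be replaced by independent normals (App. A). By (F4), $\sum_p|\Xi_p|^2/c_p^2$ then has the law of $T^2/g'^2$, where $T=\sum_p|\Xi_p|$.

Since $\mathbb E\big||\Xi_p|-\sqrt{\delta_p}\big|\le C$, Lemma 1(d) gives $T^2\sim\pi d^2/(4\Lambda)$. Multiplying by $u_d/g^2$ gives the entry in the table. Also $\max_p|\Xi_p|/T\to0$, so the points $T|c_p|/|\Xi_p|$ converge to a homogeneous Poisson process. The same truncation as before proves Theorem 3(a).

*Case $r=0$, balanced.* Here $\Theta_p^\top\Theta_p=(1+o(1))d^2W_p^{-1}$ with $W_p\sim{\rm Wishart}_J(J)$. The eigenvalues $\ell_1\le\ell_2\le\cdots$ of $W_p$ have density proportional to $\prod_i\ell_i^{-1/2}e^{-\ell_i/2}\prod_{i<j}|\ell_i-\ell_j|$. Thus $\mathbb P(\ell_1<\varepsilon)\sim C\sqrt\varepsilon$ and $\mathbb P(\ell_2<\varepsilon)=O(\varepsilon^2)$.

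Only the lowest eigenvector, which is uniform and independent of the eigenvalues, therefore contributes to $k^{-2}\sum_p\nu_pW_p^{-1}$. The Poisson argument gives the limit $C'(\mathbb E\sqrt\nu)^2\mathcal S$, and also Theorem 3(a). The $(1,1)$ entry and (F4) show that $C'=1$. ∎

### B. Relaxation spectrum and flat directions

Let $\vartheta_r$ be the number $\vartheta$ of (4.3) for $\nu=\sum_jg_j^2/x_j^{(r)}$, with the expectation taken over the normals $g_j$ only. It is a random scale set by the task pool. Independently of $\vartheta_r$, define $\zeta_1\ge\zeta_2\ge\cdots$ by

$$\zeta_j=\begin{cases}1/t_j^2,&r=0,\\[2pt] \text{the squared singular values of }\ \mathcal T=\Big(g_{ab}\big/\big(t_a\sqrt{x_b^{(0)}}\big)\Big)_{a,b\ge1},&r=1,\\[2pt] 1/x_j^{(0)},&r\ge2.\end{cases}\tag{4.4}$$

In $\mathcal T$, the normals, the Poisson points and the Bessel points are independent.

**Theorem 4.** *Under balanced sampling at $n=D$, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $R_0$.*

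*(a) $\mathcal E_{\rm ICL}/(\sigma^2dK_d)$ converges in law to $\vartheta_r$ times an independent copy of the limit in Theorem 2.*

*(b) $\big(1/(d^3K_d\lambda_j)\big)_j\Rightarrow(\vartheta_r\zeta_j)_j$ in $\ell^1$.*

*(c) For fixed $z>0$,*

$$D\,\rho\!\left(\frac z{d^3K_d}\right)\Rightarrow\Psi(\vartheta_rz),\qquad\Psi(z)=\sum_j\frac{z\zeta_j}{1+z\zeta_j}.\tag{4.5}$$

*Almost surely, as $z\to\infty$, $\Psi(z)\asymp z^{1/3}$ if $r=1$, and $\Psi(z)\asymp z^{1/2}$ for every other $r$.*

On the scale of individual eigenvalues, the NCP law $\rho\sim\lambda^{1/3}$ therefore belongs to exactly one pool size, $k=d+2$. The slowest relaxation time is then of order $d^6\log d$, compared with $d^5$ for $r=0$ and $r\ge3$.

*Proof.* Appendix C deduces from (4.3) that $P_y$ is negligible and that the Gram matrix of the $J$ learned matrices satisfies

$$\frac1{d^2K_d}\big(\langle\widetilde P^a,\widetilde P^b\rangle_F\big)_{a,b\le J}\Rightarrow\vartheta_rM_r .\tag{4.6}$$

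The case $J=1$ gives (a).

Let $\mathsf H$ be the square matrix with rows $\mathbf H^\mu$, so that $\widetilde P^a=\mathsf H^{-1}\epsilon^a$. The left side of (4.6) equals $E^\top\mathcal CE$, where $\mathcal C=(\mathsf{HH}^\top)^{-1}/(d^2K_d)$ and $E$ is an independent $D\times J$ Gaussian matrix.

For any $\mathcal C\ge0$, the matrix $E^\top\mathcal CE/J$ has the same nonzero spectrum as $\mathcal C^{1/2}EE^\top\mathcal C^{1/2}/J$. The mean squared Frobenius distance from the latter to $\mathcal C$ is at most $2({\rm Tr}\,\mathcal C)^2/J$. The mean squared difference of their traces obeys the same bound. Moreover ${\rm Tr}\,\mathcal C$ is tight whenever $(E^\top\mathcal CE)_{11}$ is, by the Paley–Zygmund inequality. By the Hoffman–Wielandt inequality, the limits of $E^\top\mathcal CE$ for all $J$ therefore determine the joint limit of the trace and of the spectrum in $\ell^2$.

It remains to find, for each $r$, one sequence $\mathcal C$ with limit $M_r$ and a known spectrum. Let $G$ be an $N'\times N'$ Gaussian matrix, let $\Pi={\rm diag}(t_j^{-2})_{j\le N'}$, and let $N'\to\infty$. By (F2), the choices

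$$\Pi,\qquad G^{-\top}\Pi G^{-1},\qquad G^{-\top}G^{-1}/N'$$

give $M_0$, $M_1$ and $M_r$ $(r\ge2)$. Their spectra converge in $\ell^1$ to (4.4), by (F3). For the middle one, use also that the singular vectors of $G$ are Haar distributed, so that any fixed block of them, multiplied by $\sqrt{N'}$, converges to a Gaussian matrix. Coordinatewise convergence of nonnegative sequences, together with convergence of their sums, implies convergence in $\ell^1$. This proves (b) and (4.5).

Almost surely $t_j\asymp j$ and $x_j^{(0)}\asymp j^2$, which settles the growth of $\Psi$ for $r\ne1$. For $r=1$ we show $\zeta_j\asymp j^{-3}$.

The leading $j\times2j$ block of $(g_{ab})$ has least singular value at least $c\sqrt j$ for all large $j$, so $\zeta_j\ge cj^{-3}$. Deleting the first $j$ rows and columns of $\mathcal T$ is a change of rank at most $2j$. Hence

$$j\,\zeta_{3j}\le C\sum_{a,b>j}\frac{g_{ab}^2}{a^2b^2}\le\frac{C'}{j^2},$$

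where the last step uses Chebyshev's inequality and the Borel–Cantelli lemma. Thus $\Psi(z)\asymp z^{1/3}$. ∎

### C. Approach to the threshold

At $n=D-m$, the Landau theory gives an IDG error of order $\sigma^2D/m$. For Gaussian features this order is correct as soon as $m\gg1$. At $k=d+2$ it fails for all $m$ up to order $d$.

**Theorem 5.** *Let $r=1$ with balanced sampling, and let $n=D-m$ with $1\le m\le d/10$. For every $\eta>0$ there is $c>0$ such that, for large $d$ and with probability at least $1-\eta$, every matrix $P$ that fits the training data has*

$$\mathcal E_{\rm IDG}\ge c\,\sigma^2\,\frac{d^3\log d}{m^2}.\tag{4.7}$$

*Proof.* Use Theorem 1 with $J=1$ and $N=d+m$. All $\delta_p\le2$, and more than half of the tasks have $\delta_p=1$. Fix $\lfloor k/2\rfloor$ of these. As in Lemma 1(a), $U=\sum_pc_p^2/W_p\ge cd\log d$ with probability tending to one.

Write $B=\sqrt{dU}\,\widehat B$ and $a=-\sqrt{dU}\,Y$. Then $(A,-\widehat B)$ is a Gaussian matrix independent of the $c_p$ and $W_p$. Its kernel has a Gaussian basis with $m+1$ columns. Rotate this basis so that its last row is $(\chi,0,\dots,0)$, where $\chi^2\sim\chi^2_{m+1}$. The solutions of $AY=\widehat B$ are then

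$$Y=(\xi+\Xi b)/\chi,\qquad b\in\mathbb R^m,$$

with $(\xi,\Xi)$ Gaussian. The Gram estimate behind (3.4) gives $|\theta_p|^2\ge\frac12d^2U|Y_p|^2/c_p^2$ for all solutions at once.

For a large constant $L$, at least $2m$ of the fixed tasks have $|c_p|\le Lm/d$ with probability at least $1-\eta/2$. This follows from Chebyshev's inequality and the transfer rule of App. A. Over $2m$ such tasks, the minimum of $|\xi+\Xi b|^2$ has the law $\chi^2_m$. Hence

$$\mathcal E_{\rm IDG}\ge c\,\sigma^2U\Big(\frac d{Lm}\Big)^2\frac{\chi^2_m}{\chi^2_{m+1}}.$$

The last ratio is bounded below in probability, uniformly in $m$. ∎

## V. Summary and discussion

The point $(\kappa,\tau)=(1,1)$ of the Landau phase diagram contains a sequence of different critical theories, indexed by $r=k-d-1$. The duality explains why. Near threshold the error on a task is inversely proportional to the squared length of its dual task. A short dual task is one that barely enters the linear relations of the pool, and in dimension $r\le2$ such tasks are common enough to make the mean of this factor diverge.

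The results do not contradict the formulas of [1,2], which take $d\to\infty$ at a fixed distance from the critical point. They describe the region which that order of limits leaves out.

The proofs cover the infinite-context model (2.1) with fixed $r$. Theorems 4 and 5 also require balanced sampling, and Theorem 5 is only a lower bound. We have not determined how long a finite context must be for these laws to appear, nor treated $r$ growing as a power of $d$.

## References

[1] D. Kim, S. Choi, H. Jeon and J. H. Han, *Landau theory of quenched criticality in linear in-context learning*, arXiv:2608.28059.

[2] Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti and C. Pehlevan, *Asymptotic theory of in-context learning by linear attention*, arXiv:2405.11751.

[3] S. Garg, D. Tsipras, P. Liang and G. Valiant, *What can Transformers learn in-context?*, NeurIPS (2022).

[4] R. Zhang, S. Frei and P. L. Bartlett, *Trained Transformers learn linear models in-context*, J. Mach. Learn. Res. **25** (2024).

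[5] C. Li and N. Goldenfeld, arXiv:2607.04135.

[6] Y. Zhu and Y. Lu, arXiv:2607.09547.

[7] A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988).

[8] T. Tao and V. Vu, Geom. Funct. Anal. **20**, 260 (2010).

[9] W. Hachem, A. Hardy and J. Najim, Ann. Probab. **44**, 2264 (2016).

[10] Z. Fan, R. Ma, E. Paquette and Z. Wang, arXiv:2602.17960.

[11] R. Ma and T. Misiakiewicz, arXiv:2609.09440.

[12] K. H. Huang, H. Ye, S. Laha and M. Austern, arXiv:2607.24041.

[13] D. Gale, *Neighboring vertices on a convex polyhedron*, in *Linear Inequalities and Related Systems* (Princeton, 1956).

[14] I. N. Bernstein, I. M. Gelfand and V. A. Ponomarev, Russian Math. Surveys **28**(2), 17 (1973).

[15] J. M. Dickey, Ann. Math. Statist. **38**, 511 (1967).

[16] J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).

[17] S. J. Szarek, J. Complexity **7**, 131 (1991).

[18] Y. M. Baryshnikov and R. A. Vitale, Discrete Comput. Geom. **11**, 141 (1994).

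[19] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[20] D. Ruelle, Commun. Math. Phys. **108**, 225 (1987).

## Appendix A: Evaluation of the sums over tasks

We prove Lemma 1.

**Transfer rule.** In each coordinate, $j$ of the centered vectors $c_p$ have covariance $I_j-\mathbf 1\mathbf 1^\top/k$. Their joint density is therefore at most $(1-j/k)^{-r/2}$ times the density of independent normals. Consequently, laws of large numbers and bounds in probability transfer from independent normals to each half of the pool. Any $o(k)$ of the $c_p$ are independent up to an error $o(1)$ in total variation. The allocation is independent of the $c_p$.

**Balanced sampling, (a) and (b).** The $r(r+1)$ exceptional tasks contribute $O_P(1)$. For $r\ge2$ we have $\mathbb EW_p^{-1}=I/(r-1)$, and the law of large numbers applies.

For $r=1$ and a unit vector $e$, the variable $c_p^2\,e^\top W_p^{-1}e$ has tail asymptotic to $1/(2y)$, by (F1). The weak law for such tails gives the sum $\frac12k\log k\,(1+o(1))$. Polarization gives the matrix statement. The same argument without the $c_p$ bounds $\sum_p{\rm Tr}\,W_p^{-1}$. Part (b) is the law of large numbers.

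**Random sampling, (d) and (b).** Let each task receive contexts at the times of its own unit-rate Poisson process. Consider a time $T=d+a\sqrt d$ with $a\asymp\sqrt{\log d}$, and put $\Lambda_a=\sqrt d/a$. Stirling's formula gives

$$q:=\mathbb P(n_p=d)\sim\frac{e^{-a^2/2}}{\sqrt{2\pi d}},\qquad\mathbb P(n_p=d-j)=q\prod_{i=0}^{j-1}\frac{d-i}T .$$

The product is at most $(d/T)^j$, and is asymptotic to $e^{-j/\Lambda_a}$ for $j=O(\Lambda_a)$. Therefore, for $b\ge0$,

$$\mathbb E[\delta_p^{\,b};\,\delta_p>0]\sim q\,\Lambda_a^{b+1}\int_0^\infty y^be^{-y}dy.\tag{A1}$$

Choose $T_-<T_+$ so that $\mathbb E\delta_p=r(1+\varepsilon)$ and $r(1-\varepsilon)$, respectively. At both times $a^2\sim\log d$, $\Lambda_a\sim\Lambda$ and $kq\asymp\log d$. By Chebyshev's inequality, the time at which $N=rd$ lies in $[T_-,T_+]$ with probability tending to one.

Deficits decrease with time. Applying (A1) with $b=0$ and $b=\frac12$ at both endpoints, and then letting $\varepsilon\to0$, proves (d). The geometric tail gives $\max_p\delta_p=O(\Lambda\log d)$. The weights $\delta_p/N$ thus tend to zero uniformly, and (b) follows.

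**Random sampling, (a).** We have $\max_p|c_p|^2=O(\log d)$. Also $W_p=(1+o(1))|n_p-d|\,I$ uniformly over the tasks with $|n_p-d|\ge d^{1/10}$. Fix $\eta\in(0,1)$ and split the tasks into four groups.

1. All but $O(d^{1-c})$ tasks have $n_p-d$ within a factor $1\pm\eta$ of $\sqrt{d\log d}$ throughout $[T_-,T_+]$. They contribute $(1+O(\eta)+o(1))\Lambda I$.
2. The other tasks with $n_p-d\ge\sqrt d$ contribute $O(d^{1/2-c}\log d)=o(\Lambda)$.
3. At time $T_-$, and hence later, at most $d^{1/2+o(1)}$ tasks have $n_p-d<\sqrt d$. Those with $|n_p-d|\ge d^{1/10}$ contribute at most $d^{2/5+o(1)}$.
4. At a fixed time in $[T_-,T_+]$, the expected number of tasks with $|n_p-d|<2d^{1/10}$ is $O(d^{1/10}\log d)$. Apply Chernoff's bound on a time grid of spacing one, noting that with high probability no task gains $d^{1/10}$ contexts in one grid interval. It follows that at threshold at most $d^{1/10+o(1)}$ tasks have $|n_p-d|<d^{1/10}$. Each diagonal entry of $W_p^{-1}$ is stochastically at most $1/g^2$. By (F4), these tasks contribute at most $d^{1/5+o(1)}$.

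Letting $\eta\to0$ proves both statements in (a).

**Either protocol, (c).** Put $\alpha_p=\delta_p/N$. For $r\ge3$, $\mathbb E|c_p|^{-2}\to1/(r-2)$, and the weak law for weighted sums gives both claims.

For $r=2$, the tail of $|c_p|^{-2}$ is asymptotic to $1/(2y)$. The number of nonzero weights and $1/\max_p\alpha_p$ are both $d^{\beta+o(1)}$, with $\beta=1$ for balanced sampling and $\beta=\frac12$ for random sampling. Split $\sum_p\alpha_p|c_p|^{-2}$ according to the size of $|c_p|^{-2}$:

- Values below $d^{\beta-\eta}$ give a sum with mean asymptotic to $\frac12(\beta-\eta)\log d$ and variance $o(1)$.
- Values between $d^{\beta-\eta}$ and $d^{\beta+\eta}$ give mean $O(\eta\log d)$.
- Larger values are absent with probability tending to one.

Hence the sum is asymptotic to $\frac\beta2\log d$, and multiplying by $N=2d$ gives $V_d$. A union bound gives $\mathbb P(\max_p\alpha_p|c_p|^{-2}>L)=O(1/L)$, so the largest term is negligible. ∎

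## Appendix B: Inverse of the dual design

We prove Lemma 2. Condition on the allocation, the weights and all $c_p,W_p$. By passing to subsequences we may treat the limits in Lemma 1(a,b) as deterministic. Write the columns of $A$ as $A_l=e_l\otimes z_l$. Identify $u\in\mathbb R^{rd}$ with a $d\times r$ matrix $U$, and put $Q(u)=rU^\top U/|u|^2$.

**Step 1: normal vectors are isotropic.** Fix $s\ge1$ and $\varepsilon>0$. We claim that, with probability $1-e^{-cd}$, every nonzero $u$ orthogonal to some $N-s$ columns of $A$ satisfies $\|Q(u)-I\|\le2\varepsilon$. There are at most $N^s$ choices of columns, so it suffices to treat one. Let $M$ have these columns as its rows. We use a Kac–Rice bound.

For continuous, compactly supported $F\ge0$,

$$\int_{\ker M}F=\lim_{\eta\to0}\det(MM^\top)^{1/2}\int F(u)\prod_l\frac{e^{-(A_l\cdot u)^2/2\eta}}{\sqrt{2\pi\eta}}\,du.$$

The $l$th factor has mean $[2\pi(\eta+|Ue_l|^2)]^{-1/2}$. Reweighting by these factors keeps the rows independent, centered and normal, and decreases their covariances. Now $\det(MM^\top)$ is a nonnegative quadratic form in each row, so its mean increases with each covariance. Fatou's lemma and Jensen's inequality give

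$$\mathbb E\int_{\ker M}F\le\big(\mathbb E\det MM^\top\big)^{1/2}\int F(u)\prod_l\big(2\pi|Ue_l|^2\big)^{-1/2}du.\tag{B1}$$

By monotone convergence this extends to indicators of open sets.

To bound the determinant, partition the sphere into finitely many small cells. On cell $j$ we can then arrange $e_le_l^\top\le\Sigma_j\le e_le_l^\top+\eta I$, for any given $\eta>0$. Let $N_j$ be the number of rows in cell $j$, and enlarge their covariances to $\Sigma_j\otimes I_d$.

By the Cauchy–Binet formula and multilinearity, the mean determinant becomes $\prod_jN_j!$ times the coefficient of $\prod_jy_j^{N_j}$ in $\mathsf e_{N-s}(\sum_jy_j\Sigma_j\otimes I_d)$. Here $\mathsf e_{N-s}$ is the elementary symmetric function of the eigenvalues. This polynomial has nonnegative coefficients, so we may bound the coefficient by evaluating at $y_j=N_j$. Since $\sum_jN_j\Sigma_j\le N(1/r+\eta+o(1))I$ and $\eta$ is arbitrary, Stirling's formula yields

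$$\mathbb E\det MM^\top\le e^{o(N)}\big(N/er\big)^N.\tag{B2}$$

Let $F$ be the indicator of $\{0<|u|<1,\ \|Q(u)-I\|>\varepsilon\}$. If the claim fails for $M$, then $\int_{\ker M}F\ge c(s,\varepsilon)>0$, because $Q$ is Lipschitz on the unit sphere.

The radial integral in (B1) equals $1/s$, and the unit sphere has area $e^{o(N)}(2\pi e/N)^{N/2}$. For uniform $u$, the matrix $Q$ has density $e^{o(N)}(\det Q)^{(d-r-1)/2}$ on $\{Q>0,\ {\rm Tr}\,Q=r\}$. The failure probability is therefore at most

$$e^{o(N)}\int_{\|Q-I\|>\varepsilon}(\det Q)^{(d-r-1)/2}\prod_l(e_l^\top Qe_l)^{-1/2}\,dQ.\tag{B3}$$

The top eigenvalue of $Q$ is at least $1$. By Lemma 1(b), uniformly in $Q$, all but $N/2r$ of the numbers $e_l^\top Qe_l$ exceed a positive constant. The rest are at least $r^{1-r}\det Q$. So the integrand is at most $C^N(\det Q)^{d/4-(r+1)/2}$, which is exponentially small where $\det Q$ is below a small constant.

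On the remaining compact set, $N^{-1}$ times the logarithm of the integrand converges uniformly to

$$-\tfrac12\Big[\mathbb E\log(e^\top Qe)-\mathbb E\,e^\top(\log Q)e\Big],$$

with $e$ uniform on the sphere. By strict concavity of the logarithm, this is negative unless $Q=I$. The claim follows.

**Step 2: finitely many rows of $Y$.** Let $S$ be a set of $s$ indices. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the columns of $A$ outside $S$. Then

$$(\sqrt r\,O^\top A_S)\,Y_S=O^\top\widehat B .$$

Let $\mathcal G_S$ be the event of Step 1 for this $S$, with $\varepsilon\to0$ slowly. It depends only on the columns outside $S$. The intersection $\mathcal G=\bigcap_S\mathcal G_S$ has probability tending to one.

Condition on the outside columns, on $\mathcal G_S$. The pair $(\sqrt r\,O^\top A_S,\,O^\top\widehat B)$ is then a centered normal vector of fixed dimension with covariance $I+o(1)$. Its density relative to the standard normal law tends to $1$ in $L^2$. By (F2), uniformly in $S$,

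$$\mathbb E[\Phi(Y_S);\mathcal G]\to\mathbb E\,\Phi(\Xi\Gamma^{-1})\tag{B4}$$

whenever $\Phi(\Xi\Gamma^{-1})$ has a finite fourth moment. That moment lets us replace $\mathcal G_S$ by $\mathcal G$, by the Cauchy–Schwarz inequality. In particular the $1/|y_l|$ are uniformly tight.

**Step 3: sums of rows.** Fix a large $s_0$. Put $C_0=s_0^{-1}\sum_{l\le s_0}y_ly_l^\top$ and $\hat y_l=C_0^{-1/2}y_l$. In the limit law of (B4), up to a common rotation, $\hat y_l=S_0^{-1/2}\xi_l$ with $S_0=s_0^{-1}\sum_{l\le s_0}\xi_l\xi_l^\top$.

Any prescribed moment of $\hat y_l$ is therefore bounded on $\mathcal G$ if $s_0$ is large enough. For distinct $l,l'>s_0$,

$$\mathbb E\big[\langle\hat y_l\hat y_l^\top-I,\ \hat y_{l'}\hat y_{l'}^\top-I\rangle;\mathcal G\big]\to\mathbb E\|S_0^{-1}-I\|_F^2=O(1/s_0).$$

Consequently

$$\mathbb E\Big[\big\|\textstyle\sum_l\omega_l\hat y_l\hat y_l^\top-I\big\|_F^2;\mathcal G\Big]\le O(1/s_0)+o(1).$$

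As $d\to\infty$ and then $s_0\to\infty$, we have $C_0\Rightarrow\Gamma^{-\top}\Gamma^{-1}$. This proves (a).

On $\mathcal G$, the mean of $\sum_p(\sum_{l\in p}\omega_l|\hat y_l|^2)^2$ is at most $C\sum_p(\sum_{l\in p}\omega_l)^2$, which tends to zero. Since $C_0$ is tight, this proves (b). The moment bounds of arbitrary order and a union bound give the remaining part of (c). ∎

## Appendix C: From the task errors to the learning vector

We prove (4.6). Let $\bar{\mathbf w}$ be the mean task, and let $\Omega_c$ be the $k\times d$ matrix with rows $\mathbf w_p-\bar{\mathbf w}$. As a map into $(1,\dots,1)^\perp$, it is a $(d+r)\times d$ Gaussian matrix, independent of $\bar{\mathbf w}$. Its range $\mathcal F$ is the orthogonal complement of $\mathcal K$ in $(1,\dots,1)^\perp$.

Let $\Theta^a$ be the $d\times k$ matrix with columns $\theta_p^a$. By (3.3) it depends on the tasks only through $\mathcal K$. Given $\mathcal K$ and all $\Theta^a$, the left singular vectors $f_j$ of $\Omega_c$ thus form a Haar basis of $\mathcal F$, and the singular values $s_j$ are independent of them. Since $\Theta^af_j=P_x^a\Omega_c^\top f_j$,

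$$\langle P_x^a,P_x^b\rangle_F=\sum_j\frac{(\Theta^af_j)\cdot(\Theta^bf_j)}{s_j^2}.\tag{C1}$$

By (4.3), $\|\Theta^a\|_F^2=O_P(d^2K_d)$. Conditionally, $\mathbb E|\Theta^af_j|^2\le\|\Theta^a\|_F^2/d$. By (F3), the terms with $j>L$ are therefore negligible as $L\to\infty$.

For $j\le L$, realize the $f_j$ by orthonormalizing the projections onto $\mathcal F$ of independent vectors $\mathbf g_j\sim\mathcal N(0,I_k)$. The orthonormalizing $L\times L$ matrix is $d^{-1/2}(I+o(1))$.

By (3.2), the vectors $\theta_p^a$ of different tasks lie in independent, uniformly random subspaces of bounded dimension. The cosines between these subspaces tend to zero uniformly. This has two consequences.

First, the mean $\bar\theta^a=k^{-1}\sum_p\theta_p^a$ satisfies $k|\bar\theta^a|^2=o(\|\Theta^a\|_F^2)$. Since $\Theta^a$ vanishes on $\mathcal K$, the projection onto $\mathcal F$ can be dropped.

Second, the terms with $p\ne p'$ in $(\Theta^a\mathbf g_j)\cdot(\Theta^b\mathbf g_j)$ have a sum of conditional mean zero and variance $o(\|\Theta^a\|_F^2\|\Theta^b\|_F^2)$.

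The first $L$ terms of (C1) thus equal

$$\sum_p\nu_p\,\theta_p^a\cdot\theta_p^b+o_P(d^2K_d),\qquad\nu_p=\sum_{j\le L}\frac{g_{pj}^2}{ds_j^2}.$$

By (F3) and Skorokhod's representation, we may replace $ds_j^2$ by $x_j^{(r)}$. Apply (4.3) conditionally on these points, and then let $L\to\infty$. This gives the limit $\vartheta_rM_r$ for (C1) divided by $d^2K_d$, with independent factors.

Finally, $(1+\sigma^2)P_y^a=\bar\theta^a-P_x^a\bar{\mathbf w}$, where $\bar{\mathbf w}\sim\mathcal N(0,I_d/k)$ is independent of $P_x^a$. Hence $|P_y^a|^2=o_P(d^2K_d)$, which completes the proof of (4.6). ∎
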